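\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\mcs}{\mathcal{S}}
\newcommand{\mca}{\mathcal{A}}
\newcommand{\kp}{\mathsf{P}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\var}{\mathrm{Var}}

\title{The Optimal Sample Complexity of DRO-Based Offline Reinforcement Learning: A Short Proof by Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In offline reinforcement learning, a policy must be chosen from logged transitions that may cover only part of the environment. Wang, Xiong and Zou showed that distributionally robust optimization (DRO) over small $\chi^2$ balls around the empirical kernel attains the asymptotically minimax sample complexity $\widetilde{\mathcal O}(SC^{\pi^*}\epsilon^{-2}(1-\gamma)^{-3})$. Here $S$ counts the states, $\gamma$ is the discount factor, and $C^{\pi^*}$ measures how well the data cover a comparator policy. We give a short, self-contained proof of their theorem, for the same algorithm and the same radius. Concentration is applied only to comparison vectors that are independent of the samples in question, and monotonicity of the robust Bellman operator transfers the result to the learned value function. The proof needs no covering net, no duality and no self-bounding argument for a sum of variances. It also reduces the logarithmic factor in the burn-in cost from a third power to a first power, and a two-state example shows that this last logarithm cannot be removed.
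\end{abstract}

\section{Introduction}
When experimenting with a system is expensive or dangerous, a reinforcement learning (RL) agent has to work with data that someone else collected. Such data describe some state-action pairs well and others hardly at all. A planner that trusts the empirical model everywhere can therefore be drawn to actions that look good only by chance.

Pessimism is the standard remedy. The lower confidence bound (LCB) approach subtracts a penalty from the rewards. The DRO approach plans against the worst kernel in a neighborhood of the empirical one. The main theorem of \citet[Theorem~2]{wang} states that DRO is asymptotically minimax optimal when the neighborhoods are $\chi^2$ balls with radius inversely proportional to the visit counts.

These balls need not contain the true kernel, so a proof faces two difficulties. The robust value function depends on the same samples as the kernel that is applied to it. In addition, the optimal power of $1-\gamma$ appears only if the variances along a trajectory are accounted for jointly. We resolve both difficulties with one elementary fact: a vector that a monotone contraction moves upward lies below the fixed point, and a vector that it moves downward lies above.

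\subsection{Main Contributions}
We prove the theorem of \citet{wang} for every discount factor, every deterministic comparator and every tie-breaking rule (Theorem~\ref{thm:main}). The only concentration results taken without proof are the scalar inequalities of Bernstein and Chernoff.

\textbf{The Optimal Rate from an Explicit Subsolution.}
Let $U$ be a penalized value of the comparator in the \emph{true} model. We check in a few lines that $U+\lambda U^2$, shifted by a constant, lies below the robust value function. The convexity of the square cancels the variance within each Bellman step, so no variances remain to be summed. This part needs no decoupling.

\textbf{Pessimism from One Vector per State-Action Pair.}
We replace one coordinate of the robust Bellman operator by the upper bound that we wish to prove. Concentration at the fixed point of the new operator then forces that bound to hold at the robust value function. This replaces a family of absorbing MDPs and two nets.

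\subsection{Related Works}
We discuss only the work closest to the theorem and to the ideas in our proof. A broader account is given by \citet{chen}.

\textbf{Offline RL under partial coverage.}
Two kinds of model-based methods are relevant.
\begin{itemize}
\item \textit{LCB approaches.} \citet{rashidinejad} gave upper and lower bounds under single-policy concentrability. \citet{li} introduced the clipped coefficient and attained the minimax rate with no burn-in cost, using leave-one-out and self-bounding arguments.
\item \textit{DRO approaches.} Sets large enough to contain the true kernel give simple analyses but suboptimal rates \citep{uehara,panaganti}. \citet{wang} reached the optimal rate with smaller sets by extending the analysis of \citet{li}. Theirs is the only earlier proof of this theorem that we know. We keep their algorithm and their division of the error into two terms.
\end{itemize}

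\textbf{Decoupling the value function from the data.}
Modifying the model at one state to gain independence is the idea of \citet{agarwal}, who combine it with a net over a scalar parameter. \citet{zurek} recently showed that monotonicity can replace the net. For non-robust planning with a generative model, their Bellman residual bracketing controls the deviation through its values at two endpoints. Our proof of Theorem~\ref{thm:delta2} is a one-sided relative of their argument, which uses one vector and applies to the nonlinear robust update. The comparison principle itself is classical \citep{puterman}, and was used for sample complexity bounds by \citet{sidford}.

\textbf{Handling the variance.}
The usual route to the factor $(1-\gamma)^{-3}$ is a bound on the total variance \citep{azar}. In online episodic RL, \citet{lee} separate the variance from the visit count with a single parameter, and absorb it with a quadratic function of the value. Our subsolution adapts this device to the robust operator. The link between $\chi^2$ balls and variance penalties, including the tilted distribution in Lemma~\ref{lem:row}, can be found in \citet{duchi}.

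\section{Preliminaries}
\subsection{Markov Decision Process (MDP)}
Consider an MDP with state space $\mcs$ of size $S$, action space $\mca$ of size $A$, transition laws $\kp^a_s\in\Delta(\mcs)$, deterministic rewards $r(s,a)\in[0,1]$ and discount factor $\gamma\in[0,1)$. Write
\[
H\triangleq\frac{1}{1-\gamma},\qquad\text{so that}\qquad 1+\gamma H=H.
\]
Distributions are row vectors. Inequalities, scalar functions and addition of constants act on vectors entrywise.

A deterministic policy $\pi$ has reward vector $r^\pi$ and transition matrix $\kp^\pi$. Its value $V^\pi\in[0,H]^{\mcs}$ is the fixed point of $V\mapsto r^\pi+\gamma\kp^\pi V$. Given an initial distribution $\rho$, put $V^\pi(\rho)=\rho V^\pi$ and let $d^\pi=(1-\gamma)\rho(I-\gamma\kp^\pi)^{-1}\in\Delta(\mcs)$ be the discounted occupancy distribution. Then, for every vector $V$,
\begin{equation}\label{eq:occ}
\rho V=H\,d^\pi(V-\gamma\kp^\pi V),\qquad\text{and in particular}\qquad V^\pi(\rho)=H\,d^\pi r^\pi .
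\end{equation}

\subsection{Robust Markov Decision Process}
Given rewards $\hat r(s,a)\in[0,1]$ and nonempty compact sets $\hat\cp^a_s\subseteq\Delta(\mcs)$, define $\sigma^a_s(V)=\min_{q\in\hat\cp^a_s}qV$ and
\[
T^\pi V(s)=\hat r(s,\pi(s))+\gamma\sigma^{\pi(s)}_s(V),\qquad TV(s)=\max_a\{\hat r(s,a)+\gamma\sigma^a_s(V)\}.
\]
Both operators are monotone, and adding a constant $t$ to $V$ adds $\gamma t$ to the output. They are therefore $\gamma$-contractions in the supremum norm. The fixed point $\hat V\in[0,H]^{\mcs}$ of $T$ is the optimal robust value function \citep{iyengar,nilim}.

\begin{lemma}[Comparison]\label{lem:comp}
Let $F$ be a monotone $\gamma$-contraction of $\mathbb R^{\mcs}$ with fixed point $V_F$.
\begin{enumerate}
\item[(a)] If $FV\le V$, then $V_F\le V$. If $FV\ge V$, then $V_F\ge V$.
\item[(b)] Suppose that $F(W+t)=FW+\gamma t$ for all vectors $W$ and constants $t$. If $FV\ge V-c$ for a constant $c$, then $V_F\ge V-cH$.
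\end{enumerate}
\end{lemma}
Part (a) holds because the iterates $F^kV$ converge monotonically to $V_F$. Part (b) is part (a) applied to $V-cH$.

\subsection{Offline Reinforcement Learning}
The data are $N\ge1$ independent tuples $(s_i,a_i,s_i',r(s_i,a_i))$, with $(s_i,a_i)\sim\mu$ and $s_i'\sim\kp^{a_i}_{s_i}$. Let $N(s,a)$ be the number of occurrences of $(s,a)$, and call the pair \emph{visited} if $N(s,a)>0$. Let $\mu_{\min}$ be the smallest positive entry of $\mu$. Fix a deterministic comparator $\pi^*$, which need not be optimal, and write $d=d^{\pi^*}$.

\begin{definition}[Clipped concentrability; \citealp{li}]\label{def:C}
The coverage of $\pi^*$ by $\mu$ is measured by
\[
C^{\pi^*}\triangleq\max_{s:\,d(s)>0}\frac{\min\{d(s),1/S\}}{\mu(s,\pi^*(s))}.
\]
\end{definition}
We assume throughout that $C^{\pi^*}$ is finite.

\section{Analysis of the DRO Approach via Comparison}\label{sec:main}
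We first recall the algorithm of \citet[Section~3.2]{wang}. Fix $\delta\in(0,1)$ and set
\[
L\triangleq\log\frac{4SAN}{(1-\gamma)\delta},\qquad R^a_s\triangleq\frac{48L}{N(s,a)}.
\]
For a visited pair, let $\hat\kp^a_s$ be the empirical law of the next state, and take
\[
\hat r(s,a)=r(s,a),\qquad \hat\cp^a_s=\{q\in\Delta(\mcs):\chi^2(q\|\hat\kp^a_s)\le R^a_s\}.
\]
Here $\chi^2(q\|p)=\sum_{x:\,p(x)>0}(q(x)-p(x))^2/p(x)$ if $q$ vanishes wherever $p$ does, and $\chi^2(q\|p)=\infty$ otherwise. For an unvisited pair, take $\hat r(s,a)=0$, $R^a_s=\infty$ and $\hat\cp^a_s=\Delta(\mcs)$.

Robust value iteration converges to $\hat V$. The output is a deterministic greedy policy $\pi_r$, that is, one with $T^{\pi_r}\hat V=\hat V$. \citet{wang} break ties in favor of visited actions; we allow any choice.

\subsection{The Sub-Optimality Bound}
\begin{theorem}\label{thm:main}
For every $N\ge1$, with probability at least $1-2\delta$,
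\begin{equation}\label{eq:main}
V^{\pi^*}(\rho)-V^{\pi_r}(\rho)\le 96\sqrt{\frac{SC^{\pi^*}L}{(1-\gamma)^3N}}+\frac{192L}{(1-\gamma)^2N\mu_{\min}}.
\end{equation}
If $N\ge \frac{L}{(1-\gamma)SC^{\pi^*}\mu_{\min}^2}$, then on the same event, with $K=288^2$,
\begin{equation}\label{eq:rate}
V^{\pi^*}(\rho)-V^{\pi_r}(\rho)\le\sqrt{\frac{KSC^{\pi^*}L}{(1-\gamma)^3N}}.
\end{equation}
\end{theorem}
A gap of $\epsilon$ is therefore reached with
\[
\widetilde{\mathcal O}\bigg(\frac{SC^{\pi^*}}{(1-\gamma)^3\epsilon^2}+\frac{1}{(1-\gamma)SC^{\pi^*}\mu_{\min}^2}\bigg)
\]
samples. The first term matches the minimax lower bound up to logarithms \citep{rashidinejad,li}. The second is the burn-in cost.

\begin{remark}[Relation to the original statement]\label{rem:orig}
Theorem~2 of \citet{wang} asserts \eqref{eq:rate} with probability $1-4\delta$, and writes the burn-in cost as $\mathcal O\big(1/((1-\gamma)SC^{\pi^*}\mu_{\min}^2)\big)$. The precise version in their Appendix~C is \eqref{eq:main} with an unspecified constant in place of $96$ and with $384L^2$ in place of $192L$. Since $L>1$, Theorem~\ref{thm:main} implies it. Passing from their version to \eqref{eq:rate} puts a factor $L^3$ inside the $\mathcal O(\cdot)$, where we need only $L$. Section~\ref{sec:example} shows that the statement would be false with no logarithm there.
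\end{remark}

\begin{remark}
The proof works for any $L>0$ in the radius, with failure probability at most $7SAe^{-L}$. Thus $L=\log(4SA/\delta)$ would also suffice.
\end{remark}

\subsection{Two Comparison Vectors}
As in \citet{wang}, split the gap at the robust value:
\[
V^{\pi^*}(\rho)-V^{\pi_r}(\rho)=\underbrace{V^{\pi^*}(\rho)-\rho\hat V}_{\Delta_1}+\underbrace{\rho\hat V-V^{\pi_r}(\rho)}_{\Delta_2}.
\]
We control $\Delta_1$ by the average radius along the comparator and $\Delta_2$ by the largest finite radius:
\[
\bar R\triangleq\sum_{s:\,d(s)>0}d(s)R^{\pi^*(s)}_s,\qquad R_{\max}\triangleq\max_{(s,a)\text{ visited}}R^a_s .
\]
The next two results hold conditionally on the pairs $(s_i,a_i)_{i\le N}$.

\begin{theorem}\label{thm:delta1}
With probability at least $1-3Se^{-L}$, we have $\Delta_1\le\sqrt{48H^3\bar R}$.
\end{theorem}
The comparison vector here is $\phi(U)$, where $\phi(u)=u+\lambda u^2$ and $U$ is a penalized value of $\pi^*$. Let $v$ be the empirical variance of $U$ at a pair with radius $R$. Sampling error and robustness together cost a multiple of $\sqrt{Rv}+HR$, while averaging $\phi(U)$ gains exactly $\lambda v$. For $\lambda\le1/H$ the net loss is $\mathcal O(R/\lambda)$, whatever the value of $v$.

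\begin{theorem}\label{thm:delta2}
With probability at least $1-3SAe^{-L}$, we have $\Delta_2\le2H^2R_{\max}$.
\end{theorem}
The comparison vector for $(s,a)$ is the fixed point $Z$ obtained when the update at $s$ is replaced by the true update for $a$, plus a small slack. If $\pi_r(s)=a$ and $\hat V(s)$ exceeded that update, we would have $Z(s)<\hat V(s)$. Concentration at $Z$, however, gives $Z\ge\hat V$.

Theorem~\ref{thm:main} follows by bounding the visit counts. All three proofs are in Appendix~\ref{app:main}.

\subsection{Further Comparison with Earlier Proofs}
The analyses of \citet{li}, \citet{wang} and \citet{zurek} each establish a two-sided, variance-dependent bound on $(\hat\kp-\kp)\hat V$ for their learned value function $\hat V$, and then control the variances in that bound. We need neither step. Variances occur only in the statements and proofs of Appendix~\ref{app:aux}, which concern a single distribution and a fixed vector. Table~\ref{tab} lists what replaces each part of the original proof.

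\begin{table}[h]
\centering
\begin{tabular}{|p{3.1cm}|p{6.3cm}|p{5.1cm}|}
\hline
Step & \citet{wang} & This paper\\ \hline
Dependence in $\Delta_1$ & Absorbing robust MDPs, a net over their rewards, and perturbation of variances & Does not arise\\ \hline
Power of $1-\gamma$ & Total variance bound and a self-bounding inequality & Convexity of $u+\lambda u^2$\\ \hline
Dependence in $\Delta_2$ & The same absorbing MDPs and net & One fixed point per pair\\ \hline
The $\chi^2$ ball & Dual formula and a second net over the dual variable & Cauchy--Schwarz and one feasible point\\ \hline
Rare or unvisited pairs & A partition of the states and two lemmas on tie-breaking & One line in each proof\\ \hline
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

\section{An Example}\label{sec:example}
A $\chi^2$ ball gives no mass to a transition that was never observed. The following instance shows how this limits the algorithm.

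Take $\mcs=\{0,1\}$, $\mca=\{a,b\}$ and $\gamma=1/2$, and start in state $1$. State $0$ is absorbing and pays nothing. In state $1$, action $a$ pays $5/6$ and stays, while action $b$ pays $1$ and moves to either state with probability $1/2$. Let $\pi^*$ always choose $a$. Let $\mu(1,b)=m$ and $\mu(1,a)=1-m$, where $0<m\le1/2$.

\begin{proposition}\label{prop:example}
For every $K>0$ there is an $m$ such that, for all large $N$ and $\delta=(1-m)^N$, inequality \eqref{eq:rate} fails with probability greater than $4\delta$.
\end{proposition}
The instance stays fixed as $N$ grows, and $N$ is proportional to $\log(1/\delta)$. Any valid burn-in threshold for \eqref{eq:rate} must therefore grow at least linearly in $\log(1/\delta)$, as the one in Theorem~\ref{thm:main} does.

\section{Conclusion}
We proved the asymptotic minimax optimality of $\chi^2$-based DRO for offline RL from one fixed-vector estimate and the monotonicity of the robust Bellman operator. A quadratic subsolution gives the leading term, and a change of one coordinate gives approximate pessimism. The resulting bound has explicit constants, holds for every sample size, and has fewer logarithmic factors than the original.

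\appendix
\section{Notations}
For $p\in\Delta(\mcs)$, write $\var_p(V)=p(V^2)-(pV)^2$. A star denotes the action $\pi^*(s)$, so that $r^*_s=r(s,\pi^*(s))$, and likewise for $\kp^*_s$, $R^*_s$ and $\sigma^*_s$.

In Theorems~\ref{thm:delta1} and~\ref{thm:delta2} and in Lemma~\ref{lem:row}, we condition on $(s_i,a_i)_{i\le N}$. The counts and radii are then constants, and the next states $s_i'\sim\kp^{a_i}_{s_i}$ are independent.

\section{Proofs of Section~\ref{sec:main}}\label{app:main}
\subsection{Reduction to the Two Error Terms}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $N\mu_{\min}<8L$, the right side of \eqref{eq:main} exceeds $H$ and the bound is trivial. Otherwise, for each pair with $\mu(s,a)>0$, Chernoff's bound gives
\[
\mathbb P\big(N(s,a)<N\mu(s,a)/2\big)\le e^{-N\mu(s,a)/8}\le e^{-L}.
\]
So, with probability at least $1-SAe^{-L}$, all these pairs satisfy $R^a_s\le96L/(N\mu(s,a))$. Almost surely no other pair is visited. By Definition~\ref{def:C},
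\[
R_{\max}\le\frac{96L}{N\mu_{\min}},\qquad
\bar R\le\frac{96C^{\pi^*}L}{N}\sum_s\max\{1,Sd(s)\}\le\frac{192SC^{\pi^*}L}{N}.
\]
Substituting into Theorems~\ref{thm:delta1} and~\ref{thm:delta2} gives \eqref{eq:main}, since $48\cdot192=96^2$. The total failure probability is at most $7SAe^{-L}\le2\delta$.

The condition on $N$ is equivalent to $H^2L/(N\mu_{\min})\le\sqrt{SC^{\pi^*}H^3L/N}$, so \eqref{eq:rate} follows from \eqref{eq:main}.
\end{proof}

\subsection{Bound on $\Delta_1$}
\begin{proof}[Proof of Theorem~\ref{thm:delta1}]
Set $\lambda=\sqrt{12\bar R/H}$, so that the claim reads $\Delta_1\le2\lambda H^2$. Since $\Delta_1\le H$, we may assume that $\lambda\le1/H$. Let $\phi(u)=u+\lambda u^2$, and let $U$ solve
\begin{equation}\label{eq:U}
U(s)=\max\big\{0,\ r^*_s-12R^*_s/\lambda+\gamma\kp^*_sU\big\},\qquad s\in\mcs,
\end{equation}
where the maximum is $0$ if $R^*_s=\infty$. The right side is a contraction of $[0,H]^{\mcs}$ into itself, so $U$ exists and lies in this set. It does not depend on the observed next states. Hence, with probability at least $1-3Se^{-L}$, Lemma~\ref{lem:row}(b) holds for $U$ at every visited pair $(s,\pi^*(s))$. We claim that on this event
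\begin{equation}\label{eq:sub}
T\phi(U)\ge\phi(U)-\lambda H .
\end{equation}

This is clear where $U(s)=0$, because $T\phi(U)\ge0$. If $U(s)>0$, then $(s,\pi^*(s))$ is visited. With $u=\kp^*_sU$, we get
\[
T\phi(U)(s)\ge r^*_s+\gamma\sigma^*_s(\phi(U))\ge r^*_s+\gamma(u+\lambda u^2)-12R^*_s/\lambda=U(s)+\lambda\gamma u^2 .
\]
Also $0<U(s)\le1+\gamma u=(1-\gamma)H+\gamma u$, so convexity of the square gives $U(s)^2\le H+\gamma u^2$. This proves \eqref{eq:sub}.

By Lemma~\ref{lem:comp}(b), $\hat V\ge\phi(U)-\lambda H^2\ge U-\lambda H^2$. By \eqref{eq:occ} and \eqref{eq:U},
\[
\rho U\ge H\sum_{s:\,d(s)>0}d(s)\big(r^*_s-12R^*_s/\lambda\big)=V^{\pi^*}(\rho)-\frac{12H\bar R}{\lambda}=V^{\pi^*}(\rho)-\lambda H^2 .
\]
Together these give $\Delta_1\le2\lambda H^2$.
\end{proof}

\subsection{Bound on $\Delta_2$}
\begin{proof}[Proof of Theorem~\ref{thm:delta2}]
For each visited pair $(s,a)$, define an operator $F=F_{s,a}$ by
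\[
FV(s)=\min\big\{H,\ r(s,a)+\gamma\kp^a_sV+2HR^a_s\big\},\qquad FV(x)=TV(x)\quad(x\ne s).
\]
It is a monotone $\gamma$-contraction that preserves $[0,H]^{\mcs}$, and it uses no transition observed from $s$. Its fixed point $Z=Z_{s,a}\in[0,H]^{\mcs}$ is therefore independent of the next states observed at $(s,a)$. With probability at least $1-3SAe^{-L}$, Lemma~\ref{lem:row}(a) holds for $Z_{s,a}$ at every visited pair $(s,a)$. Since also $r(s,a)+\gamma\sigma^a_s(Z)\le H$, on this event
\begin{equation}\label{eq:super}
r(s,a)+\gamma\sigma^a_s(Z)\le FZ(s)=Z(s).
\end{equation}

We claim that for every state $s$, with $a=\pi_r(s)$,
\begin{equation}\label{eq:res}
\hat V(s)\le r(s,a)+\gamma\kp^a_s\hat V+2HR_{\max}.
\end{equation}
If $(s,a)$ is unvisited, this holds because $\hat V(s)=\gamma\min_x\hat V(x)$. Suppose that $(s,a)$ is visited and \eqref{eq:res} fails. Then $F\hat V\le\hat V$, with strict inequality at $s$. Lemma~\ref{lem:comp}(a) gives $Z\le\hat V$, and hence
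\[
Z(s)=FZ(s)\le F\hat V(s)<\hat V(s).
\]
On the other hand, $T^{\pi_r}Z\le Z$: at $s$ this is \eqref{eq:super}, and at $x\ne s$ we have $T^{\pi_r}Z(x)\le TZ(x)=Z(x)$. As $\hat V$ is the fixed point of $T^{\pi_r}$, Lemma~\ref{lem:comp}(a) gives $\hat V\le Z$. This contradiction proves \eqref{eq:res}.

Finally, apply Lemma~\ref{lem:comp}(b) to the operator $V\mapsto r^{\pi_r}+\gamma\kp^{\pi_r}V$. By \eqref{eq:res}, it yields $V^{\pi_r}\ge\hat V-2H^2R_{\max}$.
\end{proof}

\section{Proof of Section~\ref{sec:example}}
\begin{proof}[Proof of Proposition~\ref{prop:example}]
Choosing $a$ in state $1$ has value $5/3$, and choosing $b$ has value $4/3$. Let $E$ be the event that $(1,b)$ is visited but no transition to state $0$ is observed. For all large $N$,
\[
\mathbb P(E)=(1-m/2)^N-(1-m)^N>4(1-m)^N=4\delta .
\]
On $E$, the set $\hat\cp^b_1$ contains only the point mass at state $1$. Then $\hat V(1)=2$ and $b$ is the only greedy action there, so the gap is $1/3$.

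We have $H^3=8$, $SC^{\pi^*}=1/(1-m)\le2$ and $L/N\to-\log(1-m)\le2m$. The right side of \eqref{eq:rate} thus converges to a limit of at most $\sqrt{32Km}$. This is below $1/3$ once $m<1/(288K)$.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}
The first lemma is the standard empirical Bernstein inequality \citep{audibert,maurer}. Loose constants suffice here, so we include a short derivation.

\begin{lemma}\label{lem:eb}
Let $Y_1,\dots,Y_n$ be i.i.d.\ in $[0,H]$, with sample mean $\bar Y$ and $v=\frac1n\sum_i(Y_i-\bar Y)^2$. Put $\ell=L/n$. With probability at least $1-3e^{-L}$,
\[
|\bar Y-\mathbb EY_1|\le4\sqrt{v\ell}+10H\ell .
\]
\end{lemma}
\begin{proof}
Rescale so that $H=1$. Put $X_i=Y_i-\mathbb EY_1$, $w=\mathbb EX_1^2$ and $D=|\bar Y-\mathbb EY_1|\le1$. Bernstein's inequality \citep[Chapter~2]{blm} gives $D\le\sqrt{2w\ell}+\ell$ with probability at least $1-2e^{-L}$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E\exp(-\sum_iX_i^2)\le e^{-nw/2}$. By Markov's inequality, with probability at least $1-e^{-L}$,
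\[
\frac w2\le\frac1n\sum_iX_i^2+\ell=v+D^2+\ell\le v+D+\ell .
\]
On both events, $D\le2\sqrt{v\ell}+2\sqrt{D\ell}+3\ell\le2\sqrt{v\ell}+D/2+5\ell$, which rearranges to the claim.
\end{proof}

\begin{lemma}\label{lem:row}
Let $(s,a)$ be visited, and let $V\in[0,H]^{\mcs}$ be independent of the next states observed at $(s,a)$. With probability at least $1-3e^{-L}$, both of the following hold:
\begin{enumerate}
\item[(a)] $\sigma^a_s(V)\le\kp^a_sV+2HR^a_s$;
\item[(b)] $\sigma^a_s(\phi(V))\ge\phi(\kp^a_sV)-12R^a_s/\lambda$ whenever $\phi(u)=u+\lambda u^2$ with $0<\lambda\le1/H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Drop the indices $s,a$, and write $p=\hat\kp^a_s$ and $v=\var_p(V)$. Apply Lemma~\ref{lem:eb} conditionally on $V$. Since $R=48\ell$, with the stated probability
\begin{equation}\label{eq:eb}
|pV-\kp V|\le\sqrt{Rv}+HR .
\end{equation}

(a) If $v\le H^2R$, then $\sigma(V)\le pV\le\kp V+2HR$. Otherwise $\sqrt{R/v}<1/H$, so
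\[
q(x)=p(x)\Big(1-\sqrt{R/v}\,\big(V(x)-pV\big)\Big)
\]
is a probability vector with $\chi^2(q\|p)=R$. Hence $\sigma(V)\le qV=pV-\sqrt{Rv}\le\kp V+HR$.

(b) The function $\phi$ is $3$-Lipschitz on $[0,H]$, so $\var_p(\phi(V))\le9v$. For any $q$ in the ball, the Cauchy--Schwarz inequality gives
\[
|(q-p)\phi(V)|\le\sqrt{\chi^2(q\|p)\,\var_p(\phi(V))}\le3\sqrt{Rv}.
\]
Using the identity $p\phi(V)=\phi(pV)+\lambda v$, and then \eqref{eq:eb} with the Lipschitz bound, we obtain
\[
\sigma(\phi(V))\ge\phi(pV)+\lambda v-3\sqrt{Rv}\ge\phi(\kp V)+\lambda v-6\sqrt{Rv}-3HR .
\]
The claim follows from $6\sqrt{Rv}\le\lambda v+9R/\lambda$ and $H\le1/\lambda$.
\end{proof}

\end{document}
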